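\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\mupl}{\mu_{\mathrm{PL}}}

\title{Riemannian Lyapunov Stability:\\ Uniform Ultimate Boundedness from a Single Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of the Riemannian Lyapunov Framework (RLF) of Wang, Patil and Dixon.
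The theorem concerns optimizers whose velocity tracks a bounded direction field aligned with the gradient.
It confines the velocity to a tube around that field and, under the Polyak-{\L}ojasiewicz (PL) condition, gives linear convergence to an error of the order of the step size.
We observe that all the error terms of one iteration are bounded together by the square of a single number, and that this number is at most a convex combination of the tracking residual and a multiple of the step size.
Convexity of the square then gives the Lyapunov inequality.
This replaces the four Young type estimates and three step size conditions of the original proof.
With the prescribed zero initial velocity, the inequality holds for every step size.
With an arbitrary initial velocity, one condition suffices.
\end{abstract}

\section{Introduction}
Momentum methods move the parameters along a running average of past directions \cite{polyak64}.
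Their analysis has to control both the objective value and the lag of the average behind the current direction.
Wang, Patil and Dixon \cite{wpd} formulate this as a control problem on a Riemannian manifold.
Their Riemannian Lyapunov Optimizer (RLO) steers a velocity toward the graph of a direction field, which they call the Normally Attracting Invariant Manifold (NAIM).
Their main result \cite[Theorem 4.1]{wpd} is a difference inequality for the objective gap plus the squared tracking residual, together with Uniform Ultimate Boundedness (UUB) under the PL condition.

The original proof treats the optimizer as a feedback loop.
The residual enlarges the step, the step moves the target, and the motion of the target enlarges the residual.
The residual also interferes with the descent of the objective.
Each interaction is split by a Young type inequality.
This leaves three positive multiples of the squared residual, and three conditions on the step size make them small enough to absorb.

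In this paper, we ask: \textit{Does stability depend on balancing these interactions?}
It does not.
The assumptions already bound the gradient, and they bound the velocity when it starts at zero.
Once these bounds are used, the error terms can be added up before any of them is split.
Our contributions are the following.

\textbf{(i) A Single Square:}
We prove the whole theorem, for the same Lyapunov function, by comparing the coefficients of two quadratic polynomials and using convexity of $x\mapsto x^2$ once.
The proof is Appendix~\ref{app:detail}, and it relies on no outside result.

\textbf{(ii) Removal of the Step Size Conditions:}
For RLO as initialized in \cite{wpd}, the difference inequality and the tube estimate hold for all step sizes.
Other initial velocities require one condition and one more line of proof.

\section{Related Work}
Lyapunov functions that add a squared tracking error to the objective are standard for moving average methods \cite{grw,guo}.
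The usual recursion for the squared error is due to Wang, Fang and Liu \cite[Lemma 2]{wfl}.
Guo et al.\ \cite{guo} give a concise Euclidean analysis that pairs this recursion with a separate descent inequality, under step size conditions.
Ghadimi, Ruszczy\'nski and Wang \cite[Proposition 1 and proof of Theorem 2]{grw} use convexity both to bound an averaged direction and to contract its squared error.
We borrow both uses.

The argument closest in spirit to ours is that of Cutkosky and Mehta \cite{cm} for normalized momentum.
Their steps have a known length, so the triangle inequality controls the unsquared tracking error.
RLO does not normalize its steps, but a bounded direction field has the same effect.
The passage from a descent inequality to a linear rate under the PL condition is classical \cite{polyak63,kns}.
Our estimate of the motion of the target follows \cite{wpd}, where the gradient bound is used implicitly to control the memory.
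What we add is to apply that bound to the coupling between gradient and residual as well, so that the errors of both subsystems fit into one square.
The proof in \cite{wpd} is the only earlier proof of the theorem that we know.

\section{Geometric Setup and Problem Formulation}
Let $f$ be a differentiable function on a Riemannian manifold $(\M,g)$, with finite infimum $f^\star$.

\subsection{The Riemannian Configuration}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm that $g$ defines on each tangent space.
A retraction $R$ sends $\xi\in T_\theta\M$ to a point $\varphi=R_\theta(\xi)$, and a vector transport supplies a linear map $\T\colon T_\theta\M\to T_\varphi\M$ along this step \cite{ams}.
In Euclidean space one may take $R_\theta(\xi)=\theta+\xi$ and $\T=I$.

\subsection{The Extended Dynamical System}
The state consists of a parameter $\theta_k\in\M$, a velocity $v_k\in T_{\theta_k}\M$, and a memory $y_k$ in a normed space.
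Put $G_k\triangleq\grad f(\theta_k)$.
Given a direction field generator $\Phi$, a transition map $\Psi$, step sizes $h_k>0$ and lifting parameters $\eta_k\in(0,1]$, the dynamics analyzed in \cite[Section 4 and Appendix C]{wpd} are
\begin{equation}\label{eq:rlo}
\begin{gathered}
d_k=\Phi(y_k,G_k),\qquad y_{k+1}=\Psi(y_k,G_k),\qquad
\tilde v_{k+1}=(1-\eta_k)v_k+\eta_kd_k,\\
\theta_{k+1}=R_{\theta_k}(-h_k\tilde v_{k+1}),\qquad v_{k+1}=\T\tilde v_{k+1}.
\end{gathered}
\end{equation}
RLO starts from $v_0=0$ \cite[Algorithm 1]{wpd}.
The NAIM at time $k$ is the graph $v=\Phi(y_k,\grad f(\theta))$.
The residual from this graph and the Lyapunov function are
\[
z_k\triangleq v_k-d_k,\qquad V_k\triangleq f(\theta_k)-f^\star+\|z_k\|^2 .
\]

\section{The NAIM-Lyapunov Analysis}
The assumptions are those of \cite{wpd} and are stated in Appendix~\ref{app:assume}.
They provide a smoothness constant $L_g$, an alignment constant $\mu_\Phi$, a bound $D$ on the directions $d_k$, and a composite Lipschitz constant $L_\delta$ for the target.

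\subsection{Collecting the Errors into One Square}
Two numbers govern an iteration: the lag $s=(1-\eta_k)\|z_k\|$ that remains after averaging, and a bound $t\ge Dh_k$ on the length of the step.
The objective misses its ideal decrease by at most $st/\mu_\Phi+L_gt^2/2$, and the next squared residual is at most $(s+L_\delta t)^2$.
The sum of these errors is a quadratic form in which $s^2$ has coefficient one.
It is therefore at most $(s+\kappa t)^2$, where
\begin{equation}\label{eq:kappa}
\kappa\triangleq\max\Bigl\{L_\delta+\frac{1}{2\mu_\Phi},\ \sqrt{L_\delta^2+L_g/2}\Bigr\}.
\end{equation}
Thus the errors in the objective only change the constant in the residual estimate from $L_\delta$ to $\kappa$.
Since an average of vectors in a ball stays in that ball, we may take $t=Dh_k$ when $v_0=0$.

\subsection{Lyapunov Stability and Uniform Ultimate Boundedness}
\begin{theorem}\label{thm:main}
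Let $f$ be smooth in the sense of Definition~\ref{def:smooth}, and let \eqref{eq:rlo} satisfy Assumptions~\ref{as:iso}, \ref{as:align} and~\ref{as:lip}.
Suppose that we are in one of two cases:
\begin{itemize}
\item[(a)] $\|v_0\|\le D$, as in RLO, and the step sizes are arbitrary. Put $\lambda_k\triangleq\eta_k$.
\item[(b)] $v_0$ is arbitrary and $\kappa h_k\le\eta_k/2$ for all $k$. Put $\lambda_k\triangleq\eta_k/2$.
\end{itemize}
Set $C_1=-\mu_\Phi$, $C_2=\lambda_k$ and $C_3=\kappa^2D^2/\lambda_k$.

\medskip\noindent\textbf{Thick Tube.}
For every $k$,
\begin{align}
V_{k+1}-V_k&\le C_1h_k\|G_k\|^2-C_2\|z_k\|^2+C_3h_k^2,\label{eq:lyap}\\
\|z_k\|&\le\|z_0\|\prod_{j<k}(1-\lambda_j)+L_\delta D\,\sup_j\frac{h_j}{\lambda_j}.\label{eq:tube}
\end{align}

\noindent\textbf{Uniform Ultimate Boundedness.}
Suppose also that $f$ satisfies the PL condition (Definition~\ref{def:pl}) and that $\rho_k\triangleq2\mu_\Phi\mupl h_k<\lambda_k$ for all $k$. Then
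\begin{equation}\label{eq:contract}
V_{k+1}\le(1-\rho_k)V_k+C_3h_k^2 .
\end{equation}
If $\sum_kh_k=\infty$, in particular if the step size is constant, then
\begin{equation}\label{eq:uub}
\limsup_{k\to\infty}\bigl(f(\theta_k)-f^\star\bigr)\le\limsup_{k\to\infty}V_k
\le\limsup_{k\to\infty}\frac{C_3h_k}{2\mu_\Phi\mupl}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:detail}.
Theorem~\ref{thm:main} contains \cite[Theorem 4.1]{wpd}, which asserts these conclusions for sufficiently small steps and some constants $C_1,C_2,C_3$.
The weight $\alpha$ mentioned in that statement does not enter its Lyapunov function, which is exactly our $V_k$.
As in \cite{wpd}, the constants $C_2$ and $C_3$ depend on $k$ only through $\eta_k$.

For constant $h$ and $\eta$, the bound \eqref{eq:uub} is $O(h)$, and \eqref{eq:tube} gives a tube of radius $O(h)$ up to a geometrically decaying transient.
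The transient is unavoidable, since RLO starts with $z_0=-d_0$ for every $h$.

\section{Comparison with the Original Analysis}
Table~\ref{tab:compare} compares the two arguments.
The four splittings in \cite[Appendix C.2]{wpd} are applied to the squared velocity, the product of gradient and residual, the product of residual and target drift, and the squared drift.
Our one splitting is \eqref{eq:convex}.

\begin{table}[h]
\centering
\caption{The two proofs of the difference inequality \eqref{eq:lyap}.}
\label{tab:compare}
\smallskip
\begin{tabular}{lccc}
\toprule
 & Proof in \cite{wpd} & Case (a) & Case (b)\\
\midrule
Young type splittings of squares or products & 4 & 1 & 1\\
Terms absorbed by taking $h_k$ small & 3 & 0 & 1\\
Step size conditions & 3 & 0 & 1\\
\midrule
$C_1$ & $-\mu_\Phi/2$ & $-\mu_\Phi$ & $-\mu_\Phi$\\
$C_2$ & $\eta_k/8$ & $\eta_k$ & $\eta_k/2$\\
$C_3/D^2$ & $L_g+6L_\delta^2/\eta_k$ & $\kappa^2/\eta_k$ & $2\kappa^2/\eta_k$\\
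\bottomrule
\end{tabular}
\end{table}

The values listed for \cite{wpd} come from its proof and are not part of its theorem.
Our two dissipation terms are stronger, while our $C_3$ may be smaller or larger.
For readers who need those particular values, Proposition~\ref{prop:const} matches or improves all three on the original range of step sizes.

\section{Limitation and Future Directions}
We simplify the proof and keep its assumptions, which are restrictive.
Alignment is required at every iterate, and Lipschitz continuity excludes sign based direction fields.
Like the original proof, ours uses exact gradients.
Appendix~\ref{app:variants} allows bounded gradient errors as long as alignment persists.
We do not treat directions that are aligned only in expectation, for which the pointwise gradient bound would need to be revisited.

\section{Conclusion}
The stability of RLO follows from adding its error terms before splitting them.
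Their sum lies below one square, and convexity turns that square into the Lyapunov inequality.
For the prescribed initialization, a small step is not needed for this inequality.
It serves to make the tube thin and the ultimate error small.

\appendix

\section{Assumptions and Proof of Theorem \ref{thm:main}}

\subsection{Definitions and Assumptions}\label{app:assume}
In the conditions below, $\xi\in T_\theta\M$ is any step and $\T$ is the transport from $\theta$ to $R_\theta(\xi)$.

\begin{definition}[Riemannian Smoothness]\label{def:smooth}
The function $f$ is smooth with constant $L_g>0$ if
\begin{gather}
f(R_\theta(\xi))\le f(\theta)+\langle\grad f(\theta),\xi\rangle+\tfrac12L_g\|\xi\|^2,\label{eq:upper}\\
\|\grad f(R_\theta(\xi))-\T\grad f(\theta)\|\le L_g\|\xi\|.\label{eq:gradlip}
\end{gather}
\end{definition}

\begin{remark}
Definition C.1 of \cite{wpd} asks in words for an $L_g$-Lipschitz gradient and displays only \eqref{eq:upper}.
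The proof there uses the Lipschitz property in the form \eqref{eq:gradlip}, in the first of its three bounds on the forcing term.
Appendix~\ref{app:example} shows that the theorem is false without it.
\end{remark}

\begin{assumption}[Isometric Transport]\label{as:iso}
$\|\T u\|=\|u\|$ for all $u\in T_\theta\M$.
\end{assumption}

\begin{assumption}[Alignment and Boundedness]\label{as:align}
There are constants $\mu_\Phi>0$ and $D$ (written $D_{max}$ in \cite{wpd}) such that
$\langle G_k,d_k\rangle\ge\mu_\Phi\|G_k\|^2$ and $\|d_k\|\le D$ for all $k$.
\end{assumption}

\begin{assumption}[Lipschitz Regularity]\label{as:lip}
For memories $y,y'$ and vectors $u,u'\in T_\theta\M$,
\begin{align*}
\|\Phi(y,u)-\Phi(y',u')\|&\le L_\Phi^y\|y-y'\|+L_\Phi\|u-u'\|,\\
\|\Psi(y,u)-y\|&\le L_\Psi h\|u\|,\\
\|\Phi(y,\T\grad f(\theta))-\T\Phi(y,\grad f(\theta))\|&\le C_\Phi\|\xi\|,
\end{align*}
where $h$ is the step size of the iteration in which $\Psi$ is applied.
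We set $L_\delta\triangleq L_\Phi^yL_\Psi/\mu_\Phi+L_\Phi L_g+C_\Phi$.
\end{assumption}

\begin{definition}[PL Condition]\label{def:pl}
The function $f$ satisfies the PL condition with constant $\mupl>0$ if
$\|\grad f(\theta)\|^2\ge2\mupl(f(\theta)-f^\star)$ for all $\theta$.
\end{definition}

\subsection{Detailed Proof of Theorem \ref{thm:main}}\label{app:detail}
Fix $k$, drop the index $k$, write $w=\tilde v_{k+1}$, and put
\[
s\triangleq\|w-d\|=(1-\eta)\|z\|,\qquad t\triangleq h\max\{D,\|w\|\}.
\]
The step has length at most $t$.
Assumption~\ref{as:align} gives $\mu_\Phi\|G\|^2\le D\|G\|$, so $h\|G\|\le t/\mu_\Phi$.

\paragraph{The square.}
Compare both $d_{k+1}$ and $\T d$ with $\Phi(y,\T G)$.
Assumption~\ref{as:lip} and \eqref{eq:gradlip} give
\begin{equation}\label{eq:drift}
\|d_{k+1}-\T d\|\le L_\Phi^yL_\Psi h\|G\|+L_\Phi L_gt+C_\Phi t\le L_\delta t .
\end{equation}
Hence $z_{k+1}=\T(w-d)-(d_{k+1}-\T d)$ has norm at most $s+L_\delta t$.
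Also $\langle G,w\rangle\ge\mu_\Phi\|G\|^2-\|G\|s$.
Using these two facts and \eqref{eq:upper} with $\xi=-hw$, we obtain
\begin{align}
V_{k+1}-V_k+\mu_\Phi h\|G\|^2+\|z\|^2
&\le h\|G\|s+\tfrac12L_gt^2+(s+L_\delta t)^2\label{eq:sum}\\
&\le s^2+\bigl(2L_\delta+\mu_\Phi^{-1}\bigr)st+\bigl(L_\delta^2+\tfrac12L_g\bigr)t^2
\le(s+\kappa t)^2,\notag
\end{align}
where the last inequality holds coefficient by coefficient, by \eqref{eq:kappa}.

\paragraph{Convexity.}
In case (a), averaging with a target and transporting both preserve the bound $D$ on the norm of the velocity.
By induction $\|w\|\le D$, so $t=Dh$.
In case (b), $\|w\|\le D+s$ gives $t\le Dh+h\|z\|$, and $\kappa h\le\eta/2$.
In both cases,
\begin{equation}\label{eq:side}
s+ct\le(1-\lambda)\|z\|+\lambda\cdot\frac{cDh}{\lambda}\qquad\text{for }0\le c\le\kappa .
\end{equation}
Take $c=\kappa$. Convexity of $x\mapsto x^2$ gives
\begin{equation}\label{eq:convex}
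(s+\kappa t)^2\le(1-\lambda)\|z\|^2+\frac{\kappa^2D^2h^2}{\lambda},
\end{equation}
which proves \eqref{eq:lyap}.
Under the PL condition and $\rho<\lambda$ we have $\mu_\Phi h\|G\|^2+\lambda\|z\|^2\ge\rho V_k$, so \eqref{eq:lyap} implies \eqref{eq:contract}.

\paragraph{Iteration.}
If nonnegative numbers satisfy $x_{k+1}\le(1-a_k)x_k+a_kb_k$ with $a_k\le1$, then by induction
\[
x_k\le x_m\prod_{m\le j<k}(1-a_j)+\sup_{j\ge m}b_j\qquad(k\ge m).
\]
By \eqref{eq:side} with $c=L_\delta$, this applies to $x_k=\|z_k\|$ with $a_k=\lambda_k$, and $m=0$ gives \eqref{eq:tube}.
By \eqref{eq:contract}, it applies to $x_k=V_k$ with $a_k=\rho_k$.
The product then tends to zero when $\sum_kh_k=\infty$, so letting $k\to\infty$ and then $m\to\infty$ gives \eqref{eq:uub}.
\qed

\section{Additional Results}
Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{The Constants of the Original Proof}
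\begin{proposition}\label{prop:const}
Assume Definition~\ref{def:smooth} and Assumptions~\ref{as:iso}--\ref{as:lip}.
Let $v_0$ be arbitrary, and let the step sizes lie in the range used in \cite{wpd},
\[
h_k\le\min\Bigl\{\frac{\eta_k\mu_\Phi}{8(1-\eta_k)},\ \sqrt{\frac{\eta_k}{16L_g}},\ \frac{\eta_k}{\sqrt{24}\,L_\delta}\Bigr\},
\]
where a fraction with zero denominator is $+\infty$.
Then \eqref{eq:tube} holds with $\lambda_k=\eta_k/2$, and \eqref{eq:lyap} holds with
\[
C_1=-\mu_\Phi/2,\qquad C_2=3\eta_k/4,\qquad C_3=(L_g+2L_\delta^2/\eta_k)D^2 .
\]
If the PL condition holds and $\rho_k\triangleq\mu_\Phi\mupl h_k\le C_2$, then \eqref{eq:contract} holds with these values.
If also $\sum_kh_k=\infty$, then $\limsup_kV_k\le\limsup_kC_3h_k/(\mu_\Phi\mupl)$.
\end{proposition}

\begin{proof}
In \eqref{eq:sum}, use $(s+L_\delta t)^2\le(1-\eta)\|z\|^2+L_\delta^2t^2/\eta$ and, as in \cite{wpd}, the bounds
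$\|G\|s\le\frac{\mu_\Phi}{2}\|G\|^2+\frac{s^2}{2\mu_\Phi}$ and $t^2\le2h^2(D^2+\|z\|^2)$.
This gives the stated $C_1$ and $C_3$, and the coefficient of $-\|z\|^2$ is
\[
\eta-\frac{h(1-\eta)^2}{2\mu_\Phi}-L_gh^2-\frac{2L_\delta^2h^2}{\eta}
\ge\eta\Bigl(1-\frac1{16}-\frac1{16}-\frac1{12}\Bigr)\ge\frac{3\eta}{4}.
\]
Since $L_\delta h\le\eta/2$, inequality \eqref{eq:side} holds for $c=L_\delta$ and $\lambda=\eta/2$.
The PL step and the iteration are as before.
\end{proof}

\subsection{The Role of the Lipschitz Gradient}\label{app:example}
We show that \eqref{eq:gradlip} cannot be omitted from Definition~\ref{def:smooth}.
Take $\M=\R$, no memory, $\Phi(u)=u$, $\eta_k=1$, and an objective with the continuous derivative
\[
f'(x)=\begin{cases}\min\{x,-1\},&x\le0,\\ -1-x^{1/4},&0\le x\le1,\\ \min\{x-3,0\},&x\ge1.\end{cases}
\]
Since $f'(x)-x$ is nonincreasing, \eqref{eq:upper} holds with $L_g=1$.
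We have $f^\star=f(3)$ and $f(-1)-f^\star=24/5$.
Checking $x\le-1$, $|x|\le1$ and $x\ge1$ separately gives $f-f^\star\le5(f')^2$, so the PL condition holds.

Start from $\theta_0=-1$ and $v_0=0$ with $h=1/N$ for a positive integer $N$.
The iterates are nondecreasing, so Assumptions~\ref{as:iso}--\ref{as:lip} hold with $\mu_\Phi=L_\Phi=1$, $D=2$ and the other constants zero.
We find $\theta_N=0$, $\theta_{N+1}=h$, $z_N=0$ and $z_{N+1}=h^{1/4}$, and hence
\[
V_{N+1}-V_N=h^{1/2}-h-\tfrac45h^{5/4}.
\]
For any constants independent of $h$, this contradicts both \eqref{eq:lyap} and \eqref{eq:contract} once $N$ is large.

\subsection{Variants of the Update}\label{app:variants}
The pseudocode in \cite[Algorithm 1]{wpd} differs in two ways from the system \eqref{eq:rlo} analyzed there.
Each difference enters our proof only through \eqref{eq:drift}.

\paragraph{Updating the memory first.}
If $d_k=\Phi(y_{k+1},G_k)$, the memory increment in \eqref{eq:drift} becomes
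$\|y_{k+2}-y_{k+1}\|\le L_\Psi h_{k+1}D/\mu_\Phi$.
Theorem~\ref{thm:main} is therefore unchanged for constant or nonincreasing step sizes.
If $h_{k+1}\le qh_k$ for all $k$, it holds with $qL_\Psi$ in place of $L_\Psi$.

\paragraph{Bounded gradient errors.}
Suppose that $\Phi$ and $\Psi$ in \eqref{eq:rlo} receive a vector $\hat g_k$ with $\|\hat g_k-G_k\|\le\sigma$, and that Assumption~\ref{as:align} holds for the resulting $d_k$.
Then \eqref{eq:drift} acquires the additional term $\varepsilon_k=(2L_\Phi+L_\Phi^yL_\Psi h_k)\sigma$, and the square becomes $(s+\varepsilon_k+\kappa t)^2$.
Consequently \eqref{eq:lyap} and \eqref{eq:contract} hold with $(\kappa Dh_k+\varepsilon_k)^2/\lambda_k$ in place of $C_3h_k^2$.

\end{document}
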